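# Endogenous Quantile Regression with a Mismeasured Outcome and No Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su (2026) uses an excluded instrument with large support to identify a linear quantile model with an endogenous regressor and a noisy outcome. We ask what can be learned when the instrument is deleted. If the first stage is a linear quantile model, the regressors are then perfectly collinear given the control variable. We show that the coefficient functions, the copula and the error distribution are nevertheless nonparametrically identified outside one explicit family of structures. In bounded designs, every member of that family is unidentified. Without measurement error, quantile IV with the constructed instrument of Lewbel (2012) is globally identified and $\sqrt n$-consistent under a homoskedastic first stage and a monotone reduced-form slope, although that instrument is irrelevant for mean regression. With normal measurement error, not even the average effect can be estimated at a polynomial rate over a finite smoothness class.

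**Keywords:** Quantile regression, exclusion restriction, control variable, measurement error, copula.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) lets the effect of each regressor depend on an individual's latent rank. This interpretation is lost when a regressor is correlated with the rank, and also when the outcome is recorded with noise. Hausman et al. (2021) solve the second problem using a continuous regressor whose coefficient is strictly monotone in the rank. Su (2026) solves both by adding an excluded instrument, which must move the control variable over its whole range at each value of the regressors.

Su's model therefore has two identifying devices, one for each problem. This paper asks whether it needs both. A coefficient that varies with the rank carries information about the rank, and the rank is the only confounder in the model. The heterogeneity that removes the noise might then remove the endogeneity too.

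We show that it does. We delete the instrument and keep the copula and the error law nonparametric. For a linear quantile first stage, Theorem 2.1 identifies the whole structure unless it is *flat*, a degeneracy that we describe explicitly. For the first stage $D=W'\pi+\eta$, flatness means that the reduced-form slope on the included covariates $W$ is constant on an interval of ranks. No relevance condition is needed, and $W$ may be independent of $D$. In particular, Su's Monte Carlo design remains identified after its instrument is discarded. The theorem also covers nonalgebraic first stages, and every continuous first stage when the error law is known.

For estimation, we first consider an accurately measured outcome. One included covariate, which may be binary, yields a just-identified system of quantile moments for any number of endogenous regressors. The system has a unique solution, and the resulting estimator is asymptotically normal. With an unknown error law, we give a closed-form $\sqrt n$-consistent estimator of the average effect under a polynomial specification. Finite smoothness cannot replace that specification: under normal errors it permits no polynomial rate.

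The paper belongs first to the literature on control variables. Imbens and Newey (2009) require common support, and Torgovitsky (2015) and D'Haultfœuille and Février (2015) allow discrete instruments. For models linear in the regressors $X$, Masten and Torgovitsky (2016) and Newey and Stouli (2021) require only that $\mathbb E[XX'\mid V]$ be nonsingular, where $V$ is the control variable. In our leading case this matrix is singular at every value of $V$. We use instead the restriction that all values of $V$ share one coefficient curve.

The paper also belongs to the literature on identification without exclusion. The closest idea is that of Klein and Vella (2010), who identify a constant effect from heteroskedasticity and a constant conditional correlation. Our argument can be read as an extension of theirs to heterogeneous effects and noisy outcomes. Lewbel (2012) needs a heteroskedastic first stage, and D'Haultfœuille et al. (2024) need a locally irrelevant instrument. Tian and Zhi (2026) bound a constant effect using shifts in the law of the first-stage disturbance. For quantile regression, Gao and Wang (2023) obtain local identification from included regressors under a nonlinear relevance condition, with an accurately measured outcome. They assume less, since they model one quantile and no first stage. We maintain the full triangular model and obtain a global characterization.

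Section 2 gives the identification theorem. Section 3 constructs the estimators, and Section 4 studies their rates. Section 5 applies the results to Su's design, and Section 6 concludes. Proofs are in the Appendix.

Throughout, intervals have positive length, a dot denotes a derivative in the rank, and $*$ denotes convolution. We write $\mathbb E_n$ for a sample mean and $\mathbb E_v$ for expectation given $V=v$.

## 2 Model and Identification

We observe $(Y,D,W)$, with $D$ scalar and $W\in\mathbb R^q$, $q\ge1$. Let $X=(1,D,W')'$ and $\beta=(\beta_0,\beta_1,\beta_2')'$. The model is

$$Y=X'\beta(U)+\varepsilon,\qquad D=h(W,V).\tag{2.1}$$

Every variable observed in the first stage also enters the outcome equation. Let $\nu$ be the law of $\varepsilon$ and $C(u|v)=P(U\le u\mid V=v)$. We call $(\beta,\nu,C)$ a *structure*. Write $\mathcal W$ for the support of $W$, and set

$$x(w,v)=(1,h(w,v),w')',\qquad \mathcal X=\{x(w,v):w\in\mathcal W,\ v\in(0,1)\}.$$

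**Proposition 2.1 (Statistical Implication).** *Under Assumptions 1–4 below, $h$ is identified. The law of $Y$ given $(W,V)=(w,v)$ is the convolution of $\nu$ with the law whose quantile function is*

$$\tau\mapsto x(w,v)'\beta\big(C^{-1}(\tau|v)\big).\tag{2.2}$$

*Two structures are observationally equivalent if and only if these convolutions agree at every $(w,v)\in\mathcal W\times(0,1)$.*

To see where identification comes from, suppose that $D=W'\pi+\eta$ with $\eta=\eta(V)$. Then

$$Y=\beta_0(U)+\eta\beta_1(U)+W'b(U)+\varepsilon,\qquad b=\beta_2+\pi\beta_1.\tag{2.3}$$

If $\varepsilon=0$, quantile regression on $W$ at a fixed $\eta$ returns the pairs $(\beta_0(u)+\eta\beta_1(u),\,b(u))$ without their labels $u$. When $b$ is one-to-one, equal slopes at two values of $\eta$ indicate equal ranks. The difference of the two intercepts then reveals $\beta_1(u)$. The theorem below also allows slopes that repeat values, slopes that depend on $V$, and noise of unknown law.

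### 2.1 Nonparametric Identification

**Assumption 1** (Restrictions on the first stage). $V\sim\mathcal U[0,1]$, $W$ is independent of $(U,V)$, and $\mathcal W$ lies in no affine hyperplane. The function $h$ is continuous on $\mathcal W\times(0,1)$ and strictly increasing in $v$.

**Assumption 2** (Restrictions on the coefficients).

(a) $\beta$ is continuous on $[0,1]$, and $x'\beta(\cdot)$ is strictly increasing for every $x\in\mathcal X$.

(b) For one given nonconstant regressor $X_p=e_p'X$, the coefficient $e_p'\beta(\cdot)$ is strictly monotone.

**Assumption 3** (Restrictions on the error). $\varepsilon$ has mean zero and is independent of $(U,V,W)$.

**Assumption 4** (Restrictions on the copula). $U\sim\mathcal U[0,1]$, $C$ is continuous on $[0,1]\times(0,1)$, and each $C(\cdot|v)$ is an increasing homeomorphism of $[0,1]$.

Assumption 2 follows Su (2026). Assumption 3 drops Su's requirements of a density, exponential moments and a nonvanishing characteristic function. Assumption 4 adds that every rank is possible at every $v$, as it is for Gaussian, Student and Frank copulas. Common support fails completely, because $V$ is a function of $X$.

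**Definition.** A structure is *flat* if there are affine functions $m,\sigma$, functions $\eta,g_0,g_1$, a vector $\zeta$ and an interval $I\subset[0,1]$ such that

$$h(w,v)=m(w)+\sigma(w)\eta(v)$$

and, for all $u\in I$ and $x=(1,d,w')'$,

$$x'\beta(u)=x'\zeta+\sigma(w)g_0(u)+\big(d-m(w)\big)g_1(u).$$

For ranks in $I$, the latent outcome is then $X'\zeta+\sigma(W)\{g_0(U)+\eta(V)g_1(U)\}$. Thus both equations are location-scale models in $W$, with the same scale function.

**Theorem 2.1 (Global Identification without an Instrument).** *Consider the structures satisfying Assumptions 1–4.*

*(a) A structure that is not flat is identified when $\nu$ is known.*

*(b) A structure that is not flat is identified, including $\nu$, if $\mathcal W$ has nonempty interior and one of the following holds:*

- *(i) $h(\cdot,v)$ is affine for every $v$;*
- *(ii) for some $v$, no nonzero polynomial vanishes on the graph of $h(\cdot,v)$;*
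- *(iii) $X_p=D$ and, for some $v$, $h(\cdot,v)$ is a polynomial of degree at least two.*

*(c) Suppose a structure is flat, $\mathcal X$ is bounded, and Assumption 2(a) holds on the closure of $\mathcal X$. Then an observationally equivalent structure has the same $\nu$ and a different average effect $\bar\beta_1=\int_0^1\beta_1(u)\,du$.*

The proof is in Appendix A. In case (i), each value of $V$ shows a blurred projection, or shadow, of the curve $\beta([0,1])$. As $V$ varies, the direction of projection turns. We show that two distinct curves can cast the same shadows only if the directions span a plane and both curves contain arcs parallel to that plane. The same fact then separates the curve from the blur.

**Remark 1.** In (2.3), a structure is flat exactly when $b$ is constant on some interval. Under the conditions of parts (b) and (c), the model is therefore identified *if and only if the reduced-form slope is constant on no interval of ranks*. The textbook model with constant slopes fails this condition.

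**Remark 2.** Part (a) allows a binary $W$. Case (ii) includes $h(w,v)=\exp(w'\pi+\eta(v))$ with $\pi\neq0$. Part (b) leaves open whether $\nu$ is identified for nonaffine algebraic first stages outside case (iii).

## 3 Estimation

We now take a homoskedastic linear first stage, in which the first stage alone offers no identifying variation. We allow $K\ge1$ endogenous regressors, so $D,\pi,\eta$ and $\beta_1$ are $K$-vectors.

**Assumption 5** (Linear first stage).

(a) $Y=X'\beta(U)+\varepsilon$ and $D=\pi W+\eta$. The scalar $W$ is nonconstant and independent of $(U,\eta)$, and $(W,\eta)$ has finite second moments. The error has mean zero and is independent of $(U,\eta,W)$.

(b) The support $\mathcal E$ of $\eta$ is connected and lies in no affine hyperplane. Assumption 4 holds with $\eta\in\mathcal E$ in place of $v\in(0,1)$.

(c) Assumption 2(a) holds on the support of $X$, and $b=\beta_2+\pi'\beta_1$ is strictly monotone.

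Let $Y^*=X'\beta(U)$, $W^\circ=W-\mathbb EW$ and $Z=(1,W^\circ,W^\circ\eta')'$. The last block of $Z$ is the instrument of Lewbel (2012). It is useless for mean regression here, since $\mathbb E[W^\circ\eta X']=\mathbb E[\eta]\,\mathbb E[W^\circ X']$ makes $\mathbb E[ZX']$ singular. For quantiles the conclusion is different.

**Theorem 3.1 (Just-Identifying Moments).** *Under Assumption 5, for each $\tau\in(0,1)$, $\beta(\tau)$ is the only $\theta\in\mathbb R^{K+2}$ that solves*

$$\mathbb E\big[(\mathbf 1\{Y^*\le X'\theta\}-\tau)Z\big]=0.\tag{3.1}$$

The proof is in Appendix B. We consider two estimators. Both begin by regressing $D$ on $(1,W)$ and setting $\hat\eta=D-\hat\pi W$.

*Accurate outcome.* Form $\hat Z$ from $\hat\eta$ and $W-\mathbb E_nW$. Let $\hat\beta(\tau)$ minimize the norm of

$$\hat g(\theta)=\mathbb E_n\big[(\mathbf 1\{Y\le X'\theta\}-\tau)\hat Z\big]$$

up to $o_p(n^{-1/2})$, over a compact set with $\beta(\tau)$ in its interior. These are the quantile IV moments of Chernozhukov and Hansen (2005) with a constructed instrument.

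*Noisy outcome.* Write $Y=A+BW$, where $A=\beta_0(U)+\eta'\beta_1(U)+\varepsilon$ and $B=b(U)$. Suppose that $\beta_0$ and $\beta_1$ are polynomials in $b$ of degree at most $L$, with $L\ge1$ known. The linear location-scale model has $L=1$. Their coefficients are those of the infeasible regression of $A$ on

$$R=(1,\eta')'\otimes(1,B,\dots,B^L)'.$$

Since $W$ is independent of $(A,B,\eta)$, every monomial $f$ satisfies

$$\mathbb E[f(\eta)Y^j\mid W]=\sum_{l=0}^j\binom jl\,\mathbb E[f(\eta)A^{j-l}B^l]\,W^l.\tag{3.2}$$

Regress $f(\hat\eta)Y^j$ on $(1,W,\dots,W^j)$ for $\deg f\le2$ and $j\le2L$. The top two coefficients estimate $\mathbb E[fB^j]$ and $j\,\mathbb E[fAB^{j-1}]$, which give all entries of $\mathbb E[RR']$ and $\mathbb E[RA]$. Solve the estimated normal equations. Then obtain an estimator $\hat{\bar\beta}_1$ of the average effect by replacing each $B^l$ in the fitted polynomial for $\beta_1$ with the estimate of $\mathbb E[B^l]$.

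## 4 Asymptotic Properties

The data are i.i.d. The proofs for this section are in Appendix C.

### 4.1 Accurate Outcome

**Theorem 4.1 (Asymptotic Normality).** *Let Assumption 5 hold with $\varepsilon=0$ and $(W,\eta)$ bounded. Suppose that, for $u$ near $\tau$, $\beta$ is continuously differentiable and $C(u|\eta)$ has a positive, jointly continuous density $c(u|\eta)$. Suppose also that $x'\dot\beta(\tau)>0$ on the support of $X$. Then*

$$\Gamma=\mathbb E\left[\frac{c(\tau|\eta)}{X'\dot\beta(\tau)}\,ZX'\right]$$

*is nonsingular if and only if $\dot b(\tau)\ne0$. In that case*

$$\sqrt n\big(\hat\beta(\tau)-\beta(\tau)\big)\xrightarrow{d}\mathcal N\big(0,\ \Gamma^{-1}\mathbb E[\psi\psi']\,\Gamma^{-1\prime}\big),$$

*where $\xi=\mathbf 1\{U\le\tau\}-\tau$ and $\psi=\big(\xi,\ W^\circ\xi,\ W^\circ(\xi\eta-\mathbb E[\xi\eta])'\big)'$.*

The derivative $\dot b(\tau)$ thus takes over the role of the first-stage coefficient on an excluded instrument. Estimation of $\pi$ does not affect the limit.

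### 4.2 Noisy Outcome

**Proposition 4.1 (Polynomial Specification).** *Let Assumption 5 and the polynomial specification hold. Suppose that $(W,\eta)$ is bounded, $W$ has at least $2L+1$ support points, and $\mathbb E|\varepsilon|^{4L}<\infty$. Then $\sqrt n(\hat{\bar\beta}_1-\bar\beta_1)$ has a centered normal limit.*

No parametric form is imposed on the copula, on $\nu$ or on $b$. The next result shows that the link between the coefficients cannot be weakened to finite smoothness.

Let $W$ and $D=V$ be independent and uniform on $[0,1]$, and let $\nu=\mathcal N(0,1)$ be known. Let $\mathcal S(r,\delta)$ contain the structures whose $\beta$ is within $\delta$ of $u\mapsto(u,0,u)'$ and whose copula density is within $\delta$ of $1$, both in the $C^r$ norm. For $r\ge1$ and small $\delta$, all of them are identified and satisfy every condition of Theorem 4.1 except $\varepsilon=0$.

**Theorem 4.2 (No Polynomial Rate).** *For every integer $r\ge1$, all $\delta,a>0$, and every sequence of estimators $T_n$,*

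$$\liminf_{n\to\infty}\ \sup_{\mathcal S(r,\delta)}P\big(|T_n-\bar\beta_1|>n^{-a}\big)\ge\tfrac12.$$

Slow rates are familiar for densities under normal noise (Fan, 1991). Here they affect an *average* effect. With an instrument, that effect is identified from conditional means, which the noise leaves unchanged. Without one, it must be recovered from the shape of the latent distribution.

## 5 Illustration

In the Monte Carlo design of Su (2026),

$$\beta(u)=(1+3u-u^2,\ e^u,\ \sqrt u)',$$

the error is a normal mixture, and the lognormal covariate $W$ is drawn independently of the other variables. Discard the instrument. The pair $(\log D,\Phi^{-1}(U))$ is still nondegenerate bivariate normal. Hence Assumptions 1–4 hold with $V=\Phi(\log D)$ and a Gaussian copula.

Here $\pi=0$ and $b(u)=\sqrt u$, so the structure is not flat. By Theorem 2.1(b), the law of $(Y,D,W)$ determines all three coefficient functions, the copula and the error law. This uses no knowledge of the Gaussian forms, and it remains true when the instrument has zero strength. If $\sqrt u$ is replaced by a constant, the structure becomes flat. These are population statements, and we report no simulations.

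## 6 Conclusion

In a linear quantile model with one latent rank, heterogeneity in the slope of an included covariate can replace an excluded instrument, even when the outcome has noise of unknown law. For linear quantile first stages and bounded designs, we have determined exactly when it does. The argument relies on the linear specification and on the scalar rank, so these assumptions carry the weight that exclusion usually bears. With a noisy outcome, estimation without further restrictions is also severely ill-posed. The exact nonparametric rate and the case in Remark 2 remain open.

## Appendix A: Proofs of Results in Section 2

**Proof of Proposition 2.1.** The function $h(w,\cdot)$ is the quantile function of $D$ given $W=w$. Continuity determines it on all of $\mathcal W\times(0,1)$, and $V$ is then a known function of $(D,W)$. Independence and monotonicity give (2.2). The conditional laws are weakly continuous in $(w,v)$, so if they agree almost everywhere, they agree everywhere. ∎

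Below, tildes mark a second, observationally equivalent structure. A measure on $\mathbb R$ is convolved with a measure on $\mathbb R^j$ in the first coordinate.

**Lemma A.1 (Cancellation).** *Let $\rho$ be a compactly supported finite signed measure on $\mathbb R^j$. If $\rho*\nu=0$, then $\rho=0$. If $j=1$, $\rho\ne0$ and $\rho*\nu=\rho*\tilde\nu$, then $\nu=\tilde\nu$.*

*Proof.* The Fourier transform of $\rho$ is entire. For the first claim, it vanishes near the origin because the transform of $\nu$ does not. For the second, its real zeros are isolated and characteristic functions are continuous. ∎

### A.1 Shadows

In this subsection $h(w,v)=\pi_0(v)+w'\pi_1(v)$. The coefficients are continuous by Assumption 1. For $z=(z_0,z_1,z_2')'$, define

$$P_vz=\begin{pmatrix}z_0+\pi_0(v)z_1\\ z_2+\pi_1(v)z_1\end{pmatrix},\qquad n(v)=\begin{pmatrix}-\pi_0(v)\\1\\-\pi_1(v)\end{pmatrix}.$$

Then $x(w,v)'z=(1,w')P_vz$ and $\ker P_v=\mathbb Rn(v)$. The vectors $n(v)$ are distinct and have second coordinate $1$, so any two are linearly independent. Let $\Pi$ be their span. Fix an open interval $\mathcal V$, with closure in $(0,1)$, on which they already span $\Pi$.

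We have $\dim\Pi=2$ exactly when the $n(v)$ lie on an affine line. Since $x'n(v)=d-h(w,v)$, this says that $h=m+\sigma\eta$ with $m,\sigma$ affine. In that case $\Pi$ is spanned by the coefficient vectors of $\sigma(w)$ and $d-m(w)$. Hence *a structure is flat if and only if $\dim\Pi=2$ and $\beta$ maps some interval into a translate of $\Pi$.*

Call a continuous curve $\alpha$ *increasing* if $x'\alpha(\cdot)$ is strictly increasing for all $x\in\mathcal X$. Each $P_v\alpha$ is then injective. The next proof iterates a matching map, a device that Torgovitsky (2015) and D'Haultfœuille and Février (2015) apply to treatment values and that we apply to ranks.

**Lemma A.2 (Shadows).** *Let $\alpha$ and $\gamma$ be increasing curves with disjoint images, defined on a compact interval $J$ and on $[0,1]$. Suppose that $P_v\alpha(J)\subset P_v\gamma([0,1])$ for every $v\in\mathcal V$. Then $\dim\Pi=2$, and a translate of $\Pi$ contains both $\alpha(J)$ and an arc of $\gamma$.*

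*Proof.* Let $t_v(s)$ be the unique solution of $P_v\gamma(t)=P_v\alpha(s)$. It is strictly increasing in $s$. It is continuous in $(v,s)$ by uniqueness and compactness of $[0,1]$. Since the images are disjoint,

$$\gamma(t_v(s))-\alpha(s)=r_v(s)\,n(v),\qquad r_v(s)\ne0.\tag{A.1}$$

Linear independence now gives $t_{v'}(s)\ne t_v(s)$ whenever $v'\ne v$.

Fix $v$ and let $I_v=t_v(J)$. By compactness of the set of planes through the origin, we can choose $v_j\to v$, $v_j\ne v$, such that $\Pi_j=\operatorname{span}\{n(v),n(v_j)\}$ converges to a plane $\Pi_v$ containing $n(v)$. The maps $\phi_j=t_{v_j}\circ t_v^{-1}$ on $I_v$ are continuous, have no fixed point, and converge uniformly to the identity. By (A.1),

$$\gamma(\phi_j(u))-\gamma(u)\in\Pi_j\qquad(u\in I_v).$$

Start at the left endpoint of $I_v$ if $\phi_j(u)>u$ throughout, and at the right endpoint otherwise. Iterate $\phi_j$ until the orbit leaves $I_v$. This takes finitely many steps, because $|\phi_j(u)-u|$ is bounded away from zero.

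The iterates in $I_v$ form a grid whose mesh tends to zero as $j\to\infty$, and $\gamma$ is constant modulo $\Pi_j$ on this grid. In the limit, $\gamma(I_v)$ lies in a translate of $\Pi_v$. By (A.1), $\alpha(J)$ lies in the same translate.

The chord $z=\alpha(\max J)-\alpha(\min J)$ satisfies $x(w,v)'z>0=x(w,v)'n(v)$. Therefore $\Pi_v=\operatorname{span}\{z,n(v)\}$ for every $v\in\mathcal V$. Take $s$ interior to $J$. For $v'$ near $v$ we have $t_{v'}(s)\in I_v$, so (A.1) gives $n(v')\in\Pi_v$ and hence $\Pi_{v'}=\Pi_v$. Thus $\Pi_v$ is constant on $\mathcal V$ and equals $\Pi$. ∎

**Corollary A.1.** *Let $\gamma$ and $\tilde\gamma$ be translates of the coefficient curves of two structures that are not both flat. If $J\subset[0,1]$ is a compact interval and $P_v\gamma(J)\subset P_v\tilde\gamma([0,1])$ for all $v\in\mathcal V$, then $\gamma(J)\subset\tilde\gamma([0,1])$.*

*Proof.* Otherwise some subarc of $\gamma(J)$ misses the closed set $\tilde\gamma([0,1])$. Lemma A.2 then makes both structures flat. ∎

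### A.2 Proof of Theorem 2.1(a)

Here $\tilde\nu=\nu$. Proposition 2.1 and Lemma A.1 give

$$x(w,v)'\beta\big(C^{-1}(\tau|v)\big)=x(w,v)'\tilde\beta\big(\tilde C^{-1}(\tau|v)\big)\quad\text{for all }w,v,\tau.\tag{A.2}$$

If some $h(\cdot,v)$ is not affine on $\mathcal W$, the vectors $x(w,v)$, $w\in\mathcal W$, span $\mathbb R^{q+2}$. Then $\beta$ and $\tilde\beta$ have the same image. If every $h(\cdot,v)$ is affine, (A.2) gives $P_v\beta([0,1])=P_v\tilde\beta([0,1])$ for all $v$. Corollary A.1, applied in both directions, again gives equal images.

Both curves are increasing, so $\tilde\beta=\beta\circ\phi$ for an increasing homeomorphism $\phi$ of $[0,1]$. Then (A.2) implies $\tilde C(u|v)=C(\phi(u)|v)$. Integrating over $v$ and using the uniform margins gives $\phi(u)=u$. ∎

### A.3 Proof of Theorem 2.1(b), Case (i)

By part (a), it suffices to show that $\nu=\tilde\nu$. Let $\mu_v$ be the law of $P_v\beta(U)$ given $V=v$. Its support is $P_v\beta([0,1])$ by Assumption 4.

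*Step 1: the blurred shadows are identified.* We use the usual analytic continuation for random coefficients (Beran and Millar, 1994). The characteristic functions of $\mu_v*\nu$ and $\tilde\mu_v*\tilde\nu$ agree at $(s,sw)$ for $s\in\mathbb R$ and $w\in\mathcal W$. For fixed $s$, both are entire in $w$, since the coefficients are bounded. As $\mathcal W$ has interior, they agree for all $w$, and so wherever the first argument is nonzero. By continuity,

$$\mu_v*\nu=\tilde\mu_v*\tilde\nu\quad\text{for all }v.\tag{A.3}$$

*Step 2: reduction to finitely many atoms.* Some coordinate $f$ of $\beta_2+\pi_1(v_0)\beta_1$ is nonconstant in $u$ for some $v_0$. Indeed, suppose not. Assumption 2(b) then forces $\beta_1$ to be nonconstant, so $\pi_1(v)$ does not depend on $v$. The structure is then of the form (2.3) with constant $b$, and so is flat.

Let $\tilde f$ be the same coordinate for the second structure. Differencing $x(w,v_0)'\beta$ in one coordinate of $w$ expresses $f$ as a multiple of a difference of increasing functions, and likewise for $\tilde f$. For a continuous function of bounded variation, the integral over levels of the number of preimages equals the total variation (Banach, 1925). We can therefore choose $y$ in the range of $f$ with both $f^{-1}(y)$ and $\tilde f^{-1}(y)$ finite.

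In (A.3) at $v_0$, condition on the event that the chosen slope coordinate lies within $1/j$ of $y$. This event has the same positive probability on both sides. The first marginals give $\lambda_j*\nu=\tilde\lambda_j*\tilde\nu$, where $\lambda_j$ and $\tilde\lambda_j$ are the conditional laws of the latent intercepts.

These laws live on a fixed compact set, so along a subsequence they converge to probability measures $\lambda$ and $\tilde\lambda$. By continuity, $\lambda$ is supported on the finite set $\{\beta_0(u)+\pi_0(v_0)\beta_1(u):f(u)=y\}$, and similarly for $\tilde\lambda$. Hence

$$\lambda*\nu=\tilde\lambda*\tilde\nu,\qquad \mu_v*\tilde\lambda=\tilde\mu_v*\lambda\quad\text{for all }v.\tag{A.4}$$

The second identity follows from the first, (A.3) and Lemma A.1. It is a cross relation of the kind used in blind channel identification (Xu et al., 1995).

*Step 3: $\lambda$ and $\tilde\lambda$ are translates.* Let $\ell$ be the smallest atom of $\lambda$, with mass $a$, and write $\lambda=a\,\delta_\ell*\lambda^\circ$. Define $\tilde\ell,\tilde a,\tilde\lambda^\circ$ likewise. With $\iota=(1,0,\dots,0)'$, set

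$$\gamma=\beta+\tilde\ell\iota,\quad\tilde\gamma=\tilde\beta+\ell\iota,\quad\rho_v=\tilde a\,\mu_v*\delta_{\tilde\ell},\quad\tilde\rho_v=a\,\tilde\mu_v*\delta_\ell.$$

The positive measures $\rho_v$ and $\tilde\rho_v$ have supports $P_v\gamma([0,1])$ and $P_v\tilde\gamma([0,1])$.

The measure $\lambda^\circ$ is $\delta_0$ plus finitely many atoms at positive points. It therefore has the locally finite convolution inverse $\sum_{j\ge0}(\delta_0-\lambda^\circ)^{*j}$. By (A.4),

$$\tilde\rho_v=\rho_v*\kappa,\qquad\kappa=\tilde\lambda^\circ*(\lambda^\circ)^{-1}.$$

Suppose $\kappa\ne\delta_0$. Then $\kappa=\delta_0+\kappa_1\delta_e+\kappa_2$, where $e>0$, $\kappa_1\ne0$, and $\kappa_2$ is supported on $[e+\epsilon,\infty)$ for some $\epsilon>0$. Exchanging the two structures inverts $\kappa$ and changes the sign of $\kappa_1$. The rest of the argument is symmetric in the structures, so assume $\kappa_1>0$.

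Fix $w_0\in\mathcal W$ and let $H(z)=(1,w_0')z$. Its minimum on the support of $\rho_v$ is $H_v=x(w_0,v)'\gamma(0)$. Consequently,

$$\tilde\rho_v=\rho_v+\kappa_1\,\rho_v*\delta_e\quad\text{on the open set }\{H<H_v+e+\epsilon\}.$$

Choose $u_1>0$ with $x(w_0,v)'(\gamma(u_1)-\gamma(0))<\epsilon$ for all $v\in\mathcal V$. Both terms on the right are positive measures. Hence, for every $v\in\mathcal V$, the set $P_v\tilde\gamma([0,1])$ contains the shadows of both $\gamma([0,u_1])$ and $\gamma([0,u_1])+e\iota$.

By Corollary A.1, the curve $\tilde\gamma$ passes through both $\gamma(0)$ and $\gamma(0)+e\iota$. These distinct points have the same slopes, which contradicts Assumption 2(b).

Thus $\kappa=\delta_0$, and $\tilde\lambda$ is a translate of $\lambda$. By (A.4) and Lemma A.1, $\tilde\nu$ is a translate of $\nu$. Both have mean zero, so they are equal. ∎

### A.4 Proof of Theorem 2.1(b), Cases (ii) and (iii)

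Fix the $v$ in the hypothesis. For any $x=(1,d,w')'$, let $M_x(t)=\mathbb E_v[e^{tx'\beta(U)}]$. Fix $x_0=x(w_0,v)$ and put $Q=M_{x_0}/\tilde M_{x_0}$. This function is real analytic, with $Q(0)=1$. Its derivative vanishes at zero because both errors have mean zero. Proposition 2.1 and Lemma A.1 give

$$M_x=Q\,\tilde M_x\tag{A.5}$$

for every $x=x(w,v)$ with $w\in\mathcal W$.

Each Taylor coefficient of $M_x-Q\tilde M_x$ at $t=0$ is a polynomial in $(d,w)$. In case (ii), (A.5) therefore holds for all $x$, and we set $x_n=\iota+ne_p$ and $r_n=n$. In case (iii), it holds on the entire graph of the polynomial $h(\cdot,v)$. We then choose $w_1$ at which the leading form of this polynomial is nonzero, and set $x_n=x(nw_1,v)$ and $r_n=h(nw_1,v)$. In both cases (A.5) holds at $x_n$, $|r_n|\to\infty$, and $x_n/r_n\to e_p$.

Evaluating (A.5) at $x_n$ and $t/r_n$ and letting $n\to\infty$ shows that $e_p'\beta(U)$ and $e_p'\tilde\beta(\tilde U)$ have the same law given $V=v$. Let $T$ have this law. By Assumption 2(b), the two coefficient vectors are distributed as $G(T)$ and $\tilde G(T)$, where $G,\tilde G$ are bounded and $e_p'G(T)=e_p'\tilde G(T)=T$. Define

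$$\Delta_n=x_n'\big(G(T)-\tilde G(T)\big)/r_n.$$

These variables lie in a fixed finite-dimensional space of bounded functions of $T$, and their essential supremum norms $\|\Delta_n\|$ tend to zero.

Suppose $Q\not\equiv1$. Then $Q(t)=1+Q_jt^j+O(|t|^{j+1})$ with $j\ge2$ and $Q_j\ne0$. For each fixed $t$, (A.5) gives

$$t\,\mathbb E[e^{tT}\Delta_n]=Q_jt^jr_n^{-j}\,\mathbb E[e^{tT}]+o(\omega_n),\qquad\omega_n=\|\Delta_n\|+|r_n|^{-j}.$$

Along a subsequence, $(\Delta_n,r_n^{-j})/\omega_n\to(\Delta,a)$ with $\|\Delta\|+|a|=1$. Hence

$$\mathbb E[e^{tT}\Delta]=aQ_jt^{j-1}\,\mathbb E[e^{tT}]\qquad(t\ne0).$$

This implies $|aQ_j|\,|t|^{j-1}\le\|\Delta\|$ for all $t$, so $a=0$. Then $\mathbb E[e^{tT}\Delta]\equiv0$. Since $\Delta$ is a function of $T$, uniqueness of Laplace transforms gives $\Delta=0$, a contradiction.

So $Q\equiv1$, and the latent laws at $x_0$ agree. Lemma A.1 gives $\nu=\tilde\nu$, and part (a) applies. ∎

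### A.5 Proof of Theorem 2.1(c)

Let $\beta$ map $I=[u_-,u_+]$ into a translate of the plane $\Pi$. Let $\mathcal K$ be the set of $z$ such that $x'z>0$ on the closure of $\mathcal X$ and $e_p'z$ has the strict sign of the increments of $e_p'\beta$. This is an open convex cone containing all increments of $\beta$. Its closure contains no line, because $\mathcal X$ spans $\mathbb R^{q+2}$.

It follows that $\mathcal K\cap\Pi=\{a_1k_1+a_2k_2:a_1,a_2>0\}$ for a basis $k_1,k_2$ of $\Pi$. On $I$ we can therefore write

$$\beta(u)=\beta(u_-)+a_1(u)k_1+a_2(u)k_2,$$

with $a_1,a_2$ continuous and strictly increasing.

Take an increasing homeomorphism $\phi$ of $I$ with no interior fixed point. Define $\alpha$ by replacing $a_2$ with $a_2\circ\phi$ on $I$, and set $\alpha=\beta$ elsewhere. The increments of $\alpha$ lie in $\mathcal K$, so $\alpha$ satisfies Assumption 2. Comparing coordinates shows that $\alpha(I)$ and $\beta(I)$ meet only at their endpoints.

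Since $\ker P_v\subset\Pi$, the space $P_v\Pi$ is a line. Thus $P_v\alpha$ and $P_v\beta$ traverse the same segment on $I$. There is consequently an increasing homeomorphism $s_v$ of $[0,1]$ with $P_v\alpha(s_v(u))=P_v\beta(u)$. As in Lemma A.2, both $s_v(u)$ and its inverse are jointly continuous.

Let $F$ be the distribution function of $s_V(U)$, which is an increasing homeomorphism of $[0,1]$. Put $\tilde U=F(s_V(U))$ and $\tilde\beta=\alpha\circ F^{-1}$. Assumptions 1–4 hold, and

$$\tilde\beta(\tilde U)-\beta(U)=r(U,V)\,n(V)$$

for a bounded continuous function $r$. Since $X'n(V)=0$, the observed outcome is unchanged. The function $r$ is nonzero on the connected set $(u_-,u_+)\times(0,1)$ and zero elsewhere, so $\mathbb E[r(U,V)]\ne0$. This expectation is the difference of the two average effects. ∎

## Appendix B: Proof of Theorem 3.1

At $\theta=\beta(\tau)$ the indicator is $\mathbf 1\{U\le\tau\}$, so (3.1) holds by independence. Conversely, let $\theta$ solve (3.1). Replacing $W$ by $-W$ if necessary, assume that $b$ is increasing. With $\theta_b=\theta_2+\pi'\theta_1$, write

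$$G(u,w,\eta)=x'(\beta(u)-\theta)=a(u,\eta)+(b(u)-\theta_b)\,w,$$

where $a(u,\cdot)$ is affine. Let $t(w,\eta)$ be the length of $\{u:G(u,w,\eta)\le0\}$. Since $G$ is strictly increasing in $u$, the function $t$ is continuous on $\mathcal W\times\mathcal E$, and

$$P(Y^*\le X'\theta\mid W,\eta)=C(t(W,\eta)|\eta).$$

Suppose first that $\theta_b=b(u^*)$ for some $u^*$. Put $\Delta(\eta)=-a(u^*,\eta)$, so that $G(u^*,w,\eta)=-\Delta(\eta)$ for every $w$.

- If $\Delta(\eta)>0$, then $G<0$ for $u\le u^*$, and $G$ increases in $w$ for $u>u^*$. So $t$ is nonincreasing in $w$.
- If $\Delta(\eta)<0$, then $G>0$ for $u\ge u^*$, and $G$ decreases in $w$ for $u<u^*$. So $t$ is nondecreasing in $w$.
- If $\Delta(\eta)=0$, then $t=u^*$.

If $\theta_b<b(0)$, then $t$ is nonincreasing in $w$ and we put $\Delta\equiv1$. If $\theta_b>b(1)$, then $t$ is nondecreasing and we put $\Delta\equiv-1$.

In all cases $\Delta$ is affine and $w\mapsto\Delta(\eta)C(t(w,\eta)|\eta)$ is nonincreasing. A linear combination of the last $K+1$ equations in (3.1) gives

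$$\mathbb E\Big[\operatorname{Cov}\big(W,\ \Delta(\eta)C(t(W,\eta)|\eta)\ \big|\ \eta\big)\Big]=0.$$

The covariance of $W$ with a nonincreasing function of $W$ is negative unless that function is almost surely constant. By strict monotonicity of $C$ and continuity of $t$, it follows that $t(w,\eta)=t(\eta)$ on $\mathcal W\times\mathcal E$.

If $t(\eta)\in(0,1)$, then $G(t(\eta),w,\eta)=0$ at two values of $w$, so $b(t(\eta))=\theta_b$. Hence $t$ takes at most three values. As $\mathcal E$ is connected, $t$ is constant, and the first equation of (3.1) gives $t=\tau$. Thus $X'(\beta(\tau)-\theta)=0$ almost surely. The support of $X$ spans $\mathbb R^{K+2}$, so $\theta=\beta(\tau)$. ∎

## Appendix C: Proofs of Results in Section 4

**Proof of Theorem 4.1.** Suppose $\dot b(\tau)\ne0$ and $\Gamma z=0$. Matching the coefficients on $W$, write $X'z=\rho X'\dot\beta(\tau)+\Delta(\eta)$ with $\rho\in\mathbb R$ and $\Delta$ affine. Combining the last $K+1$ rows of $\Gamma z$ with the coefficients of $\Delta$ gives

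$$0=\mathbb E\Big[c(\tau|\eta)\,\Delta(\eta)^2\operatorname{Cov}\big(W,\ 1/X'\dot\beta(\tau)\ \big|\ \eta\big)\Big].$$

The covariance has the strict sign of $-\dot b(\tau)$, so $\Delta=0$. The first row then gives $\rho=0$, and hence $z=0$. If instead $\dot b(\tau)=0$, the weight in $\Gamma$ depends only on $\eta$. The last $K+1$ rows are then multiples of $(0,\pi',1)$, so $\Gamma$ is singular.

The limit theory follows Pakes and Pollard (1989). Let $g(\theta,m,\varpi)$ be the population moment with $(\mathbb EW,\pi)$ replaced by $(m,\varpi)$. For bounded $(m,\varpi)$, the moment functions are products of uniformly bounded VC classes and so form a Donsker class. They are $L^2$-continuous in the parameters because $P(Y=X'\theta)=0$. Uniform convergence and Theorem 3.1 give consistency.

By the implicit function theorem, the function $t$ of Appendix B has $\theta$-gradient $x/x'\dot\beta(t)$ near $\beta(\tau)$, uniformly on the compact support of $X$. So $g$ is continuously differentiable near the true values. Its derivatives there are $\Gamma$ in $\theta$, $-(0,0,\mathbb E[\xi\eta]')'$ in $m$, and zero in $\varpi$, since $\mathbb E[\xi W^\circ W]=0$. Stochastic equicontinuity now yields

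$$\hat g(\theta)=\Gamma(\theta-\beta(\tau))+\mathbb E_n\psi+o_p\big(n^{-1/2}+\|\theta-\beta(\tau)\|\big)$$

uniformly on shrinking neighborhoods of $\beta(\tau)$. At $\theta=\beta(\tau)-\Gamma^{-1}\mathbb E_n\psi$ this is $o_p(n^{-1/2})$, so the same holds at $\hat\beta(\tau)$. Therefore $\hat\beta(\tau)-\beta(\tau)=-\Gamma^{-1}\mathbb E_n\psi+o_p(n^{-1/2})$, and the central limit theorem applies. ∎

**Proof of Proposition 4.1.** Given $\eta$, the support of $B$ is an interval. If $z'R=0$ almost surely, the coefficient of each power of $B$ is therefore an affine function of $\eta$ that vanishes almost surely, so $z=0$. Hence $\mathbb E[RR']$ is nonsingular. The Gram matrix of $(1,W,\dots,W^{2L})$ is nonsingular too.

The estimator is thus a function of finitely many sample means of polynomials in $(Y,D,W)$, and this function is smooth near their expectations. The polynomials have degree at most $2L$ in $Y$, so their variances are finite. By (3.2) and $\mathbb E[R\varepsilon]=0$, the function equals $\bar\beta_1$ at the expectations. The delta method completes the proof. ∎

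**Proof of Theorem 4.2.** We construct two oscillating structures whose observable laws almost coincide.

*Step 1: two identities.* For $|\kappa|\le1/4$, let

$$y_\kappa(\phi)=\cos\phi+\kappa\sin^2\phi,\qquad\omega_\kappa(\phi)=\frac{1-2\kappa\cos\phi}{\sqrt{1-2\kappa\cos\phi-\kappa^2\sin^2\phi}}.$$

The function $\omega$ is smooth and positive, with $\omega_0=1$. On $[0,\pi]$, $y_\kappa$ decreases from $1$ to $-1$, and $\omega_\kappa\,d\phi=|dy_\kappa|/\sqrt{1-y_\kappa^2}$. So for every continuous $f$,

$$\int_0^{2\pi}f(y_\kappa(\phi))\,\omega_\kappa(\phi)\,d\phi=\int_0^{2\pi}f(\cos\phi)\,d\phi.\tag{C.1}$$

Next, let $F(s,\phi)$ be smooth, $2\pi$-periodic in $\phi$, and free of $\phi$ for $s$ outside a compact subset of $(0,1)$. Let $\bar F(s)$ be its average over $\phi$. Expand $F$ in a Fourier series in $\phi$ and integrate each nonconstant term by parts $M\ge2$ times. This gives

$$\Big|\int_0^1F(s,Ns)\,ds-\int_0^1\bar F(s)\,ds\Big|\le4N^{-M}\sup|\partial_s^MF|.\tag{C.2}$$

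*Step 2: the structures.* Fix a smooth nonzero $\chi$ with compact support in $(0,1)$. For large $N$, let $\epsilon=N^{-r-1}$ and $\kappa(s,v)=\epsilon v\chi(s)$. The first structure has the independence copula and coefficients

$$\big(u+\epsilon\chi(u)\cos Nu,\ \ 0,\ \ u\big)'.$$

For the second, let $S$ given $V=v$ have density proportional to $\omega_{\kappa(s,v)}(Ns)$ on $[0,1]$. Let the rank be $F_S(S)$ and the coefficient curve be $\alpha\circ F_S^{-1}$, where

$$\alpha(s)=\big(s+\epsilon\chi(s)\cos Ns,\ \ \epsilon^2\chi(s)^2\sin^2Ns,\ \ s\big)'.$$

Each derivative costs at most a factor of order $N$. Hence the density of $(S,V)$ tends to $1$ in $C^r$, $F_S$ tends to the identity in $C^{r+1}$, and both curves tend to $(u,0,u)'$ in $C^r$. Both structures thus lie in $\mathcal S(r,\delta)$ for large $N$. Their average effects differ by $\epsilon^2\mathbb E[\chi(S)^2\sin^2NS]\ge c_0N^{-2r-2}$ for some $c_0>0$.

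*Step 3: the observable laws.* Let $\varphi$ be the standard normal density and define

$$F_\kappa(s,\phi)=\varphi\big(y-s(1+w)-\epsilon\chi(s)y_\kappa(\phi)\big)\,\omega_\kappa(\phi).$$

In the first structure, the density of $Y$ at $y$ given $(w,v)$ is $\int_0^1F_0(s,Ns)\,ds$. In the second it is $\int_0^1F_{\kappa(s,v)}(s,Ns)\,ds$ divided by a normalizing constant. By (C.1) and (C.2), that constant is $1+O(N^{-M})$.

By (C.1), the two integrands have the same average over $\phi$ at each $s$. Their $M$th derivatives in $s$, at fixed $\phi$, are $O(e^{-y^2/4})$ uniformly in $(N,w,v)$. By (C.2), the total variation distance between the two laws of $(Y,D,W)$ is therefore $O(N^{-M})$ for every $M$.

Take $N=\lceil n^{a/(2r+3)}\rceil$ and $M>(2r+3)/a$. The distance between the laws of the two samples is $O(nN^{-M})\to0$, while the average effects eventually differ by more than $2n^{-a}$. The two error probabilities of $T_n$ then sum to at least $1-o(1)$. ∎
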